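# All Losses Train the Same Network: From Neural Collapse to Test Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2022) showed that cross entropy (CE), label smoothing (LS) and focal loss (FL), like mean squared error (MSE), produce *Neural Collapse* (NC) in the unconstrained feature model. They also observed, without proof, that these losses give large, long-trained networks nearly the same test accuracy. We prove a stronger form of this observation for networks with normalized last-layer features: the losses learn the same *function*. For a smooth backbone of any depth with a small initial last layer, the gradient flows of all these losses stay within $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of one curve, as long as its tangent kernel is nonsingular. Here $\varepsilon$ is the stabilizing constant of the normalization. The curve is the gradient flow of the sum of inverse squared feature norms on the set of collapsed networks. For a class of wide two-layer networks, we obtain agreement with fixed $\varepsilon$, standard initialization and no kernel assumption, on a time scale where features are learned. For ReLU networks with a trainable classifier, the globally optimal solutions of all losses are governed by the same limiting functional. No distributional assumption is made on the training inputs.

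## 1 Introduction

Many losses are used to train classifiers, and experiments often find little difference between them [1, 2]. Zhou et al. [1] related this to NC [3], which has three main ingredients:

- **Variability collapse:** the training features of each class coincide.
- **Simplex ETF:** the class means form a simplex equiangular tight frame.
- **Self-duality:** the classifier is aligned with the class means.

They showed that a *contrastive property* of the loss leads to NC when the features are free variables. Súkeník et al. [4] later proved approximate NC at the global optima of deep regularized ResNets and transformers. These results describe training features only. Many networks with different test errors share the same collapsed features, and test features need not collapse [5]. The main empirical claim of [1], that the losses also agree on test data, has therefore remained unexplained.

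The closest results on test predictions concern linear models. On sufficiently high-dimensional random data, CE and MSE select the same classifier [6, 7], and general convex losses do so approximately [8]. On general data, the selected classifier depends on the loss [9, 10]. Normalization is known to change this bias: batch normalization drives linear models trained with CE to uniform margins [11].

**Contributions.** We study nonlinear networks whose features are normalized before classification, as in RMSNorm [12]. We prove, in the limits specified below, the following statement:

> *With normalized features, all losses (CE, LS, FL, MSE) follow the same training trajectory, and hence make the same predictions on **test** data.*

Theorem 1 identifies a loss-independent problem that governs the global minimizers. Theorem 2, our main result, concerns the trajectory itself, so it applies even when there are many minimizers or training finds none of them. Theorem 3 shows that large width alone produces the same agreement.

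The mechanism is as follows. NC fixes the direction of every training feature, so only its length $a$ is free. Normalization leaves a deficit of about $\varepsilon/(2a^2)$ in the length of the normalized feature. Every loss responds to this small deficit linearly, so the loss survives only through its slope at the collapsed point.

Our analysis is related to two-time-scale descriptions of training near a manifold of minimizers [13, 14]. There, a fast phase converges to a point that in general depends on the loss, and a slow drift starts from that point. Here the rescaled fast phase escapes to infinity, and the slow flow starts at a singularity of its objective. The main work is to show that the flow leaves this singularity in the same way for every loss.

## 2 The Problem Setup

The training set is $(x_i,k_i)_{i\le N}$, and each of the $K\ge2$ classes occurs. A backbone produces features $h_\theta(x)\in\mathbb R^d$ with $d\ge K$, which are normalized by
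$$\nu_\varepsilon(h)=h/\sqrt{|h|^2+\varepsilon}.$$
We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. A *simplex ETF* is a matrix $M\in\mathbb R^{K\times d}$ whose rows $w_k$ are unit vectors with $\langle w_j,w_k\rangle=-1/(K-1)$ for $j\neq k$.

### 2.1 Training Losses

Let $y_k$ be the one-hot label, and let $\bar z$ be the mean of the logits $z$. For $\gamma\ge0$, $0\le\alpha<1$ and $\beta>0$,
$$\mathcal L_{\rm CE}=\log\sum_j e^{z_j-z_k},\qquad \mathcal L_{\rm FL}=(1-e^{-\mathcal L_{\rm CE}})^\gamma\mathcal L_{\rm CE},$$
$$\mathcal L_{\rm LS}=\mathcal L_{\rm CE}+\alpha(z_k-\bar z),\qquad \mathcal L_{\rm MSE}=|z-\beta(y_k-\mathbf 1/K)|^2 .$$
The MSE targets are centered. For centered logits, this changes the usual MSE only by a constant.

In general, a *loss* is a real-analytic function $\mathcal L(z,y_k)$ that is invariant under relabeling the classes. Its profile on collapsed logits, and its slope at a scale $\rho>0$, are
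$$\psi(a)=\mathcal L(aMw_k,y_k),\qquad c_\rho=-\psi'(\rho).$$

### 2.2 Problem Formulation with Normalized Features

With a trainable classifier and positive weight decays, the objective is
$$f(\theta,W,b)=\frac1N\sum_i\mathcal L\big(W\nu_\varepsilon(h_\theta(x_i))+b,\,y_{k_i}\big)+\frac{\lambda_W}2|W|^2+\frac{\lambda_b}2|b|^2+\frac{\lambda_\theta}2|\theta|^2. \tag{1}$$

To study dynamics, we fix the classifier to be $\rho M$, following [15]. The predicted class is then $\arg\max_k\langle w_k,h_\theta(x)\rangle$. For $d=K$, one can take $M$ proportional to the centering matrix. The model is then an ordinary network with all layers trained and with normalized logits, as in [16].

Assume $c_\rho>0$, and rescale the loss to unit slope:
$$\ell_k(u)=\frac{\mathcal L(\rho Mu,y_k)-\psi(\rho)}{\rho c_\rho}.$$
Then $\ell_k(w_k)=0$, and $\nabla\ell_k(w_k)=-w_k$ by symmetry. For $\lambda\ge0$, we consider
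$$\dot\theta=-\nabla\mathcal J_\varepsilon(\theta),\qquad \mathcal J_\varepsilon(\theta)=\frac1\varepsilon\sum_i\ell_{k_i}\big(\nu_\varepsilon(h_\theta(x_i))\big)+\frac\lambda2|\theta|^2. \tag{2}$$
Up to the unit of time, this is gradient flow on the empirical risk with weight decay $\lambda\rho c_\rho\varepsilon/N$.

Our limits are described by two objects that do not involve the loss:
$$\mathcal N_M=\{\theta:\ h_\theta(x_i)=a_iw_{k_i}\text{ with }a_i>0\text{ for all }i\},\qquad Q_\lambda(\theta)=\frac12\sum_i\frac1{|h_\theta(x_i)|^2}+\frac\lambda2|\theta|^2 .$$

## 3 Understanding Loss Functions Through Normalized Networks

### 3.1 Two Properties of the Loss Functions

The first property is a linearized version of the contrastive property of [1].

**Definition 1 (Tangent property).** A loss has the tangent property at $\rho$ if $c_\rho>0$ and
$$\mathcal L(z,y_k)\ge\psi(\rho)-c_\rho(z_k-\bar z-\rho)\quad\text{for all }z,$$
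with equality only if all $z_j$, $j\ne k$, are equal.

**Definition 2 (Admissibility).** A loss is admissible at $\rho$ if $c_\rho>0$ and the following hold.

- **(A1)** On the closed unit ball, $\nabla\ell_k\neq0$ and $\ell_k(u)\ge c_0(1-\langle u,w_k\rangle)$ for some $c_0>0$.
- **(A2)** The restriction of $\ell_k$ to the unit sphere has finitely many critical points. Each such point $u\ne w_k$ satisfies $\langle\nabla\ell_k(u),u\rangle>0$.

Appendix A shows that all four losses are admissible whenever $c_\rho>0$. For CE and FL this holds at every $\rho$. For LS and MSE it says that $\rho$ lies below the minimizer of $\psi$. Some restriction of this kind is expected, since LS has been observed not to collapse at large scales [17].

Appendix A also gives the tangent property at a scale satisfying
$$c_\rho=K\lambda_W\rho. \tag{3}$$
This holds for all $\lambda_W>0$ for CE, LS and MSE, and for all small $\lambda_W$ for FL.

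### 3.2 Global Optimality and Trajectory Analysis

**Theorem 1 (Global Optimality).** *Assume that the classes are balanced, that $h_\theta$ is continuous and positively homogeneous of degree $D>0$ in $\theta$, and that $\mathcal N=\bigcup_M\mathcal N_M$ is nonempty. Then $\mathcal S=\arg\min_{\mathcal N}Q_1$ is nonempty. Take any loss with the tangent property at a scale satisfying (3), and set*
$$r=\big(\rho c_\rho\varepsilon/(N\lambda_\theta)\big)^{1/(2D+2)}.$$
*As $\varepsilon\to0$, with the weight decays fixed, the following hold.*

*(a) If $f(\theta,W,b)\le\min f+o(r^2)$, then $(\theta/r,W,b)$ is bounded. Each of its limit points has the form $(\theta^\star,\rho M,0)$, with $M$ a simplex ETF and $\theta^\star\in\mathcal S\cap\mathcal N_M$.*

*(b) Every $\theta^\star\in\mathcal S$ arises in this way.*

This covers bias-free ReLU networks of any depth. If the backbone ends with a linear layer, $\mathcal N$ is nonempty as soon as the $N$ inputs to that layer can be made linearly independent. Rescaling $\theta$ does not change the limiting predictions, so all losses have the same set of asymptotically optimal classifiers.

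That set may contain several classifiers, and training need not reach it. The next theorem is free of both limitations. Let $H(\theta)=(h_\theta(x_i))_{i\le N}$, and let $J(\theta)$ be its Jacobian, so that $JJ^\top$ is the tangent kernel.

**Theorem 2 (One Trajectory for All Losses).** *Let $h_\theta(x)=V\Phi_\omega(x)$, where $\theta=(\omega,V)$ and $\Phi$ is $C^2$ in $\omega$. Assume that the vectors $\Phi_{\omega_0}(x_i)$ are linearly independent. There are $T^\star\in(0,\infty]$ and a curve $\bar\theta$ on $[0,T^\star)$, both independent of the loss and of $\rho$, with the following properties.*

*(a) For every admissible loss, almost every $V_0$, and every $T<T^\star$, the solution $\theta_\varepsilon$ of (2) started at $(\omega_0,\sqrt\varepsilon V_0)$ satisfies*
$$\sup_{t\le T}|\theta_\varepsilon(t)-\bar\theta(t)|=O\big(\sqrt{\varepsilon\log(1/\varepsilon)}\big).$$

*(b) For $t>0$, the curve $\bar\theta$ lies in $\mathcal N_M$ and is a Riemannian gradient flow of $Q_\lambda$ there.*

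*(c) Either $T^\star=\infty$, or $\bar\theta(t)$ converges as $t\uparrow T^\star$ to a point where $JJ^\top$ is singular.*

*(d) If $T^\star=\infty$ and $\bar\theta$ converges to a strict local minimizer of $Q_\lambda$ on $\mathcal N_M$, then the flows in (a) satisfy $\sup_{t\ge0}|\theta_\varepsilon(t)-\bar\theta(t)|\to0$.*

The theorem needs neither homogeneity nor class balance, and NC is part of its conclusion. By (c), $T^\star=\infty$ whenever the coordinates of $\Phi$ without trainable parameters already give linearly independent vectors. A skip connection from linearly independent inputs is one example.

**Corollary 1 (Identical Test Performance).** *Fix $t\in(0,T^\star)$ and a test distribution under which the prediction of $\bar\theta(t)$ is almost surely untied. For every admissible loss and almost every $V_0$, the test error of $\theta_\varepsilon(t)$ converges to that of $\bar\theta(t)$. The condition on ties holds if $\Phi$ is analytic in $x$ and the test inputs have a density.*

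The experiments of [1] find agreement for wide networks trained for a long time. We now show that width can play the role of $1/\varepsilon$. Let $\sigma\in C^2(\mathbb R)$ equal $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. With $\hat x=(x,1)$, consider
$$h(x)=m^{-1/2}\sum_{j=1}^m v_j\,\sigma(\langle \omega_j,\hat x\rangle),\qquad \omega_j(0)\sim N(0,I),\quad v_j(0)\sim{\rm Unif}\{\pm1\}^d,$$
with independent initial weights. Fix $\varepsilon_0>0$ and $\lambda\ge0$, and train both layers by gradient flow on
$$\sum_i\ell_{k_i}\big(\nu_{\varepsilon_0}(h(x_i))\big)+\frac{\lambda\varepsilon_0}{2m^2}\sum_j\big(|\omega_j|^2+|v_j|^2\big).$$
Let $h_t$ and $\omega_j(t)$ denote the network and its hidden weights at time $tm^2/\varepsilon_0$.

**Theorem 3 (Wide Networks).** *Assume only that the inputs are distinct. Fix two admissible losses and $T,\delta>0$. There is $C$ such that, for all large $m$, with probability at least $1-\delta$, the two networks trained from the same initialization satisfy*
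$$|h_t(x)-\tilde h_t(x)|\le C(1+|x|)\sqrt{\log m}\qquad\text{for all }x\text{ and all }t\le T.$$
*On the same event, $|h_t(x_i)|^2\ge m\sqrt t/C-\varepsilon_0$ for $t\le T$, and*
$$\frac1m\sum_j|\omega_j(t)-\omega_j(0)|^2\ge\sqrt t/C\qquad\text{for }1/m\le t\le1/C.$$

Thus the features grow to size $\sqrt m$, while the choice of loss changes them by only $O(\sqrt{\log m})$. The hidden weights move by order one, so this is outside the lazy regime of [18].

## 4 An Illustrative Example

Take $K=2$ and a linear backbone, with $x_1=(1,0)$ in class 1 and $x_2=(-2,-1)$ in class 2. The prediction has the form ${\rm sign}\langle v,x\rangle$.

Without normalization or weight decay, CE selects the maximum-margin direction $(1,0)$ [9], whereas MSE selects the interpolating direction $(1,-1)$. On test points of class 1 near $(1,2)$, their errors are $0$ and $1$.

With normalization, $\mathcal N_M$ consists of the maps $V=w_1v^\top$ with $v_1>0$ and $2v_1+v_2>0$, and
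$$2Q_\lambda=v_1^{-2}+(2v_1+v_2)^{-2}+\lambda|v|^2 .$$
For $\lambda>0$ this is strongly convex, so Theorem 2(d) sends every admissible loss to its minimizer. That minimizer has $\lambda v_2=(2v_1+v_2)^{-3}>0$, and so differs from both directions above. In the binary linear case, the common classifier is thus a form of distance-weighted discrimination [19], with exponent two.

## 5 Conclusion

Under feature normalization, NC reduces a loss to a single number, its slope at the collapsed point. This number sets the units of time and weight decay. The trajectory and the test predictions are otherwise asymptotically independent of the loss.

**Settings that are not covered.** Theorems 2 and 3 concern gradient flow, smooth activations and a fixed simplex classifier, and their constants depend on the training set. Theorem 1 allows ReLU and a trainable classifier, but describes optimal solutions only. Section 4 shows that normalization cannot simply be dropped. Stochastic training and the batch-normalized architectures used in [1] remain open.

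## References

[1] J. Zhou, C. You, X. Li, K. Liu, S. Liu, Q. Qu, Z. Zhu. Are all losses created equal: A neural collapse perspective. NeurIPS, 2022.

[2] L. Hui, M. Belkin. Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks. ICLR, 2021.

[3] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[4] P. Súkeník, C. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. NeurIPS, 2025.

[5] L. Hui, M. Belkin, P. Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. Preprint, 2022.

[6] V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? JMLR, 2021.

[7] K. Wang, V. Muthukumar, C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. NeurIPS, 2021.

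[8] K.-W. Lai, V. Muthukumar. General loss functions lead to (approximate) interpolation in high dimensions. arXiv:2303.07475.

[9] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[10] Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.

[11] Y. Cao, D. Zou, Y. Li, Q. Gu. The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. COLT, 2023.

[12] B. Zhang, R. Sennrich. Root mean square layer normalization. NeurIPS, 2019.

[13] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[14] E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. NeurIPS, 2025.

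[15] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, Q. Qu. A geometric analysis of neural collapse with unconstrained features. NeurIPS, 2021.

[16] H. Wei, R. Xie, H. Cheng, L. Feng, B. An, Y. Li. Mitigating neural network overconfidence with logit normalization. ICML, 2022.

[17] C. Yaras, P. Wang, Z. Zhu, L. Balzano, Q. Qu. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. NeurIPS, 2022.

[18] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[19] J. S. Marron, M. Todd, J. Ahn. Distance-weighted discrimination. JASA, 2007.

[20] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

[21] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

# Appendices

**Organization and basics.** Appendix A checks the properties of the losses. Appendices B, C and D prove Theorems 1, 2 and 3. Positive constants $c,C$ may change from line to line.

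We use the Łojasiewicz inequality [20] in the following form. If $F$ is analytic on a compact analytic manifold and $F_0\in\mathbb R$, there is $\mu\in[1/2,1)$ such that $|F-F_0|^\mu\le C|{\rm grad}\,F|$ wherever $|F-F_0|$ is sufficiently small.

Define
$$E(X)=\sum_i\ell_{k_i}(\nu_1(X_i)),\qquad E_\varepsilon(H)=\varepsilon^{-1}E(H/\sqrt\varepsilon),\qquad q=\nabla E,\qquad p=\nabla E_\varepsilon .$$
Then (2) reads $\dot\theta=-J^\top p-\lambda\theta$. Its solutions exist for all time because $\mathcal J_\varepsilon\ge0$. The field $q$ is bounded and globally Lipschitz. With $s_i=\sqrt{1+|X_i|^2}$ and $u_i=X_i/s_i$, (A1) gives
$$q_i=s_i^{-1}(I-u_iu_i^\top)\nabla\ell_{k_i}(u_i),\qquad |q_i|\ge cs_i^{-3}. \tag{4}$$

A parameter set $\Omega$ is *$(B,\kappa)$-regular* if, for all $\theta,\theta'\in\Omega$,
$$|\theta|,\ |H(\theta)|,\ \|J(\theta)\|\le B,\qquad J(\theta)J(\theta)^\top\succeq\kappa I,$$
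$$\|J(\theta)-J(\theta')\|\le B|\theta-\theta'|,\qquad |H(\theta')-H(\theta)-J(\theta)(\theta'-\theta)|\le B|\theta-\theta'|^2 .$$

## A Proof that CE, FL, LS and MSE Have Both Properties

**Tangent property.** Jensen's inequality gives $\mathcal L_{\rm CE}(z,y_k)\ge\psi_{\rm CE}(z_k-\bar z)$, with equality only if the wrong-class logits are equal. This is the contrastive inequality of [1], and it passes directly to LS and FL. For MSE, it follows from $\mathcal L=|z|^2-2\beta(z_k-\bar z)+{\rm const}$ and the Cauchy–Schwarz bound $|z|^2\ge\frac K{K-1}(z_k-\bar z)^2$. It remains to bound $\psi$ below by its tangent at a solution of (3).

For CE, LS and MSE, $\psi$ is convex and $\psi'(0)<0$. So (3) has a positive solution, and the tangent bound holds.

For FL, $\psi>0$ and $\psi'<0$. Moreover, $\psi(a)=x^{\gamma+1}A(x)$, where $x=(K-1)e^{-Ka/(K-1)}$ and $A$ is analytic near zero with $A(0)=1$. Hence $\psi$ is convex on some $[a_0,\infty)$, and $\psi,\psi'$ decay exponentially. On $(-\infty,a_0]$, we have $\psi(a)\ge c(1+|a|)$.

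Equation (3) has solutions, and they tend to infinity as $\lambda_W\to0$. The slope of the tangent at $\rho$ and its value at $a_0$ then tend to zero. For small $\lambda_W$, the tangent therefore lies below $\psi$ everywhere.

**Admissibility.** For CE, LS and MSE, $\ell_k$ is convex, so $\ell_k(u)\ge1-\langle u,w_k\rangle$. Thus $w_k$ is its unique minimizer on the ball. A zero of the gradient would be a minimizer, and so would a unit vector $u$ at which the gradient is a negative multiple of $u$. This proves (A1) and the sign condition in (A2).

A spherical critical point $u$ is parallel to $\nabla\ell_k(u)\ne0$, and so lies in the span of the $w_j$. Since $M^\top$ is injective on centered vectors, $\nabla_z\mathcal L$ is then a multiple of $z=\rho Mu$. For MSE, this forces $u=\pm w_k$.

For CE and LS, the wrong-class logits all solve one equation of the form $e^{z_j}/Z-\alpha/K=\tau z_j$, so they take at most two values. Hence $u$ lies in one of finitely many subspaces of dimension at most two that contain $w_k$. On each of the corresponding unit circles, $\ell_k$ is analytic and nonconstant, so it has finitely many critical points.

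Finally, FL is an analytic function of CE with positive derivative on $(0,\infty)$. It therefore inherits (A1) and (A2). ∎

## B Proof of Theorem 1

Let $\bar W$ be the mean of the rows $W_k$, and put $\tilde W_k=W_k-\bar W$. Let $u_i=\nu_\varepsilon(h_\theta(x_i))$, and let $\Delta_i\ge0$ be the gap in Definition 1 for sample $i$. Class balance gives $\sum_i(b_{k_i}-\bar b)=0$. Together with (3), it also gives
$$\frac{\lambda_W}2\sum_k|\tilde W_k|^2=\frac{c_\rho}{2\rho N}\sum_i|\tilde W_{k_i}|^2 .$$
Set $f_0=\psi(\rho)+\rho c_\rho/2$. Completing the square yields the identity
$$f-f_0=\mathcal P+\frac{\rho c_\rho}{2N}\sum_i(1-|u_i|^2)+\frac{\lambda_\theta}2|\theta|^2,$$
where
$$\mathcal P=\frac1N\sum_i\Delta_i+\frac{\rho c_\rho}{2N}\sum_i|u_i-\tilde W_{k_i}/\rho|^2+\frac{K\lambda_W}2|\bar W|^2+\frac{\lambda_b}2|b|^2\ge0 .$$
Put $\theta=r\vartheta$ and $\varepsilon'=\varepsilon r^{-2D}$, so that $\rho c_\rho\varepsilon'/N=\lambda_\theta r^2$. By homogeneity,
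$$\frac{f-f_0}{\lambda_\theta r^2}=\frac{\mathcal P}{\lambda_\theta r^2}+\frac12\sum_i\frac1{|h_\vartheta(x_i)|^2+\varepsilon'}+\frac12|\vartheta|^2. \tag{5}$$

*Upper bound.* Take $\vartheta\in\mathcal N_M$, $W=\rho M$ and $b=0$. Then $u_i=w_{k_i}+O(\varepsilon')$. The gap is smooth and is minimized at the collapsed logits, so $\mathcal P=O(\varepsilon'^2)=o(r^2)$. Thus (5) tends to $Q_1(\vartheta)$.

*Lower bound.* Suppose that (5) stays bounded. Then $(\vartheta,W,b)$ is bounded, $\mathcal P\to0$, and the norms $|h_\vartheta(x_i)|$ stay away from zero. At any limit point, $b=0$, $\bar W=0$, and
$$h_\vartheta(x_i)/|h_\vartheta(x_i)|=W_{k_i}/\rho .$$
Since $\Delta_i=0$ there, the products $\langle W_j,W_k\rangle$, $j\neq k$, are equal for each $k$. They sum to $-\rho^2$, so $W/\rho$ is a simplex ETF. Hence the limit $\vartheta$ lies in $\mathcal N$, and the lower limit of (5) along the subsequence is at least $Q_1(\vartheta)$.

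The function $f$ is coercive, so it has minimizers. Applying both bounds to them shows that $\mathcal S\ne\emptyset$ and that the minimum of (5) tends to $\min_{\mathcal N}Q_1$. The lower bound now gives (a), and the upper bound gives (b). ∎

## C Proof of Theorem 2 and Corollary 1

### C.1 Main Proof

The lemmas used here are proved in C.2. Lemma 3 shows that the initial phase collapses the features, and Lemma 4 carries its estimates into the nonlinear phase. Lemma 5 compares two losses.

Let $\mathcal O=\{\theta:JJ^\top\succ0\}$. This open set contains $(\omega_0,0)$, and each of its compact subsets is regular. Let $\Theta$ be the kernel at $(\omega_0,0)$. The linear map $V_0\mapsto(V_0\Phi_{\omega_0}(x_i))_i$ is onto. So for almost every $V_0$, the point $H(\theta_\varepsilon(0))/\sqrt\varepsilon$, which does not depend on $\varepsilon$, lies in the set $\mathcal G$ of Lemma 3.

**(a)** Fix one admissible loss and one such $V_0$ as a reference. Call $T$ *safe* if one compact subset of $\mathcal O$ contains the reference trajectories on $[0,T]$ for all small $\varepsilon$. Let $T^\star$ be the supremum of the safe times. Inside a small ball around $(\omega_0,0)$, Lemma 4 bounds the displacement by $C(t+\varepsilon^2)^{1/4}$. Hence $T^\star>0$.

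Let $T$ be safe. Lemma 5 compares the reference flows at $\varepsilon$ and at any $\tilde\varepsilon\in[\varepsilon/2,\varepsilon]$. Summing over dyadic scales shows that they converge to a curve $\bar\theta$ at the stated rate.

Now enlarge the compact set to a compact neighborhood in $\mathcal O$. By Lemma 5, any other flow in (a) stays within $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of the reference until it exits this neighborhood. For small $\varepsilon$, it therefore cannot exit before time $T$.

**(b)** Write $h_i=a_iw_{k_i}+h_i^\perp$ for the features of $\theta_\varepsilon(t)$. For fixed $t>0$, Lemma 4 and (7) give $a_i\ge ct^{1/4}$ and $h_i^\perp\to0$. Thus $\bar\theta(t)\in\mathcal N_M$.

On any $[t_1,T]$ with $t_1>0$, the functions $p$ are bounded in $L^2$. A weak limit $\bar p$ satisfies $\dot{\bar\theta}=-J^\top\bar p-\lambda\bar\theta$, and (6) gives $\langle\bar p_i,w_{k_i}\rangle=-|h_{\bar\theta}(x_i)|^{-3}$. These components, together with the weight decay, contribute $-\nabla Q_\lambda$. The other components contribute a vector normal to the submanifold $\mathcal N_M\cap\mathcal O$. Since $\dot{\bar\theta}$ is tangent, it equals the tangential projection of $-\nabla Q_\lambda$.

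**(c)** At a fixed $t_1\in(0,T^\star)$, the objective $\mathcal J_\varepsilon$ is bounded uniformly in small $\varepsilon$. Hence $\int_{t_1}^\infty|\dot\theta_\varepsilon|^2\le C$, and the flows are uniformly $\frac12$-Hölder on $[t_1,\infty)$. If $T^\star<\infty$, then $\bar\theta$ has a limit at $T^\star$. If this limit were in $\mathcal O$, the Hölder bound would make some $T>T^\star$ safe.

**(d)** We use a trapping argument; an analogous statement for a fixed loss appears in [14]. Extend $Q_\lambda$ by $+\infty$ outside $\mathcal N_M$. The extension is lower semicontinuous. By (7), $\liminf\mathcal J_\varepsilon(\theta'_\varepsilon)\ge Q_\lambda(\theta')$ whenever $\theta'_\varepsilon\to\theta'$.

Let $\theta_\infty=\lim\bar\theta(t)$, and take an arbitrarily small ball around it. By compactness, there is $\delta>0$ such that $\mathcal J_\varepsilon\ge Q_\lambda(\theta_\infty)+2\delta$ on its boundary for small $\varepsilon$. Choose $t_2$ such that, for $t\ge t_2$, the point $\bar\theta(t)$ is inside the ball and $Q_\lambda(\bar\theta(t))<Q_\lambda(\theta_\infty)+\delta$. By (6) and Lemma 4,
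$$\int_{t_2}^{t_2+1}\mathcal J_\varepsilon(\theta_\varepsilon)\,dt\to\int_{t_2}^{t_2+1}Q_\lambda(\bar\theta)\,dt .$$
Since $\mathcal J_\varepsilon$ decreases along the flow, $\theta_\varepsilon$ cannot leave the ball after time $t_2+1$ when $\varepsilon$ is small. Part (a) covers the earlier times. ∎

**Proof of Corollary 1.** By (a), the prediction converges at every untied input, and dominated convergence applies. For $j\neq k$, the function $x\mapsto\langle w_k-w_j,h_{\bar\theta(t)}(x)\rangle$ is positive at a training point of class $k$, by (b). If it is analytic, its zero set is therefore null. ∎

### C.2 Supporting Lemmas

All losses in this subsection are admissible.

**Lemma 1 (Expansion near collapse).** *There is $e_0>0$ with the following property. Suppose that $\ell=\ell_k(\nu_\varepsilon(h))\le e_0$. Write $h=aw_k+h^\perp$ with $h^\perp\perp w_k$, and let $p=\nabla_h(\ell/\varepsilon)$. Then $a>0$, and*
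$$|h^\perp|\le C\varepsilon a^2|p|,\qquad |\langle p,w_k\rangle+a^{-3}|\le C\varepsilon a|p|^2,\qquad \Big|\frac\ell\varepsilon-\frac1{2a^2}\Big|\le C\varepsilon a^2|p|^2, \tag{6}$$
$$\ell\ge c\,\frac{|h^\perp|^2+\varepsilon}{a^2},\qquad \frac\ell\varepsilon\ge\frac1{2a^2}-\frac{C\varepsilon}{a^4}. \tag{7}$$

*Proof.* For small $e_0$, (A1) forces $a>0$ and makes $\zeta=h^\perp/a$ and $\eta=\varepsilon/a^2$ small. We have $\ell=g(\zeta,\eta)$, where
$$g(\zeta,\eta)=\ell_k\Big(\frac{w_k+\zeta}{\sqrt{1+|\zeta|^2+\eta}}\Big).$$
At the origin, $g=0$, $\nabla_\zeta g=0$ and $\partial_\eta g=\frac12$, and (A1) gives $\nabla^2_\zeta g\succeq c_0I$. Taylor's theorem yields
$$g\ge\frac\eta2+\frac{c_0}4|\zeta|^2-C\eta^2,\qquad \Big|g-\frac\eta2\Big|\le C(|\zeta|+\eta)^2 .$$
The first inequality proves (7). By the chain rule,
$$\varepsilon a\,p^\perp=\nabla_\zeta g,\qquad \varepsilon a\langle p,w_k\rangle=-\langle\nabla_\zeta g,\zeta\rangle-2\eta\,\partial_\eta g=-\eta+O\big((|\zeta|+\eta)^2\big).$$
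The map $(\zeta,\eta)\mapsto\varepsilon ap$ thus has an invertible derivative at the origin, so $|\zeta|+\eta\le C\varepsilon a|p|$. Substituting this bound gives (6). ∎

**Lemma 2 (Decay).** *Let $e>0$ be $C^1$ and $P\ge0$ be continuous on $[\tau_0,\tau_1)$. Let $R=R_0+\int_{\tau_0}^\tau P$ with $R_0\ge1$. Suppose that, for some $\mu\in[1/2,1)$,*
$$P^2\le-\Lambda e',\qquad e\le\Lambda\big((RP)^{1/\mu}+P^{2/3}\big).$$
*There is $e_*(\Lambda,\mu)>0$ such that, if $e(\tau_0)\le e_*$, then*
$$e(\tau)+\int_\tau^{\tau_1}P^2\le C(1+\tau-\tau_0)^{-1/2},\qquad R(\tau)\le C(1+\tau-\tau_0)^{1/4},$$
*where $C$ depends only on $\Lambda,\mu,R_0$.*

*Proof.* The second hypothesis gives $P\ge c\min(e^\mu/R,\,e^{3/2})$. With $y=eR^2$, we obtain
$$\frac{RP}e\ge c\min(e^{\mu-1},y^{1/2}),\qquad (\log y)'\le\frac PR\Big(2-\frac{RP}{\Lambda e}\Big).$$
Choose $e_*\le1$ with $ce_*^{\mu-1}\ge2\Lambda$. Then $y$ is nonincreasing whenever $cy^{1/2}\ge2\Lambda$, so $y\le C$.

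It follows that $P\ge ce^{3/2}$, and hence $e'\le-ce^3$. This gives the bound on $e$, and $\int_\tau^{\tau_1}P^2\le\Lambda e(\tau)$. Cauchy–Schwarz on dyadic intervals gives the bound on $R$. ∎

**Lemma 3 (Collapse for a fixed kernel).** *For $\Theta\succ0$, let $\mathcal G$ be the set of initial points from which the flow $X'=-\Theta\nabla E(X)$ satisfies $E\to0$. Then $\mathcal G$ is open and has full Lebesgue measure.*

*Proof.* **Step 1: every trajectory grows like $\tau^{1/4}$.** We have $\int|q|^2<\infty$, and $q$ is uniformly continuous in time. So $q\to0$, and $s_i\to\infty$ by (4).

For large times, let $\xi_i=X_i/|X_i|$, and let $F(\xi)=\sum_i\ell_{k_i}(\xi_i)$ on the product of spheres. Since $|u_i-\xi_i|\le s_i^{-2}$, (4) gives
$$|E(X)-F(\xi)|\le C|q|^{2/3},\qquad |{\rm grad}\,F(\xi)|\le C|q|\max_is_i. \tag{8}$$
Put $e=E-\lim E$, $P=|q|$ and $R_0=1+|X(\tau_0)|$, so that $\max_is_i\le CR$. By (8) and the Łojasiewicz inequality at the level $\lim E$, the two differential hypotheses of Lemma 2 hold with constants independent of large $\tau_0$. Taking $\tau_0$ large enough, we conclude that eventually
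$$\int_\tau^\infty|q|^2\le C\tau^{-1/2},\qquad |X(\tau)|\le C\tau^{1/4}. \tag{9}$$

Suppose that $s_i(\tau)=\delta\tau^{1/4}$. By (9) and Cauchy–Schwarz, $s_i\le2\delta\tau^{1/4}$ throughout $[\tau,\tau+c\delta^2\tau]$. By (4), this interval contributes at least $c\delta^{-4}\tau^{-1/2}$ to the integral in (9). Hence $\delta\ge c$. So the ratios $b_i=|X_i|/\tau^{1/4}$ eventually lie in $[1/n,n]$ for some integer $n$.

**Step 2: the directions converge.** By (9), $X$ moves by $O(1)$ on $[\tau,\tau+\sqrt\tau]$, so $\xi$ moves by $O(\tau^{-1/4})$. This interval contains a time at which $|q|\le C\tau^{-1/2}$. Thus ${\rm grad}\,F(\xi)\to0$, by (8).

By (A2) and continuity, $\xi$ converges to a critical point $\xi^\star$, and $E\to F(\xi^\star)$. So $\mathcal G$ is the set of initial points from which $E$ eventually falls below the least positive critical value of $F$. This set is open.

**Step 3: other limits have null basins.** We adapt the invariant-cone argument behind stable-manifold proofs of saddle avoidance [21] to a saddle at infinity. Fix a critical point $\xi^\star\ne(w_{k_i})_i$. Let $A_i$ be the Hessian of $y\mapsto\ell_{k_i}(y/|y|)$ at $\xi_i^\star$. Homogeneity gives $A_i\xi_i^\star=0$.

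Choose $i$ with $\xi_i^\star\ne w_{k_i}$. This vector lies in the span of the $w_j$, because it is parallel to the nonzero gradient. Since $d\ge K$, there is a unit vector $o$ orthogonal to this span. By (A2),
$$o^\top A_io=-\langle\nabla\ell_{k_i}(\xi_i^\star),\xi_i^\star\rangle<0.$$
The matrices
$$S(b)=\Theta^{1/2}\,{\rm diag}(b_i^{-2}A_i)\,\Theta^{1/2},\qquad b\in[1/n,n]^N,$$
have constant inertia. Their negative eigenvalues are therefore at most $-g$ for some $g>0$, and the orthogonal projection $\Pi(b)\neq0$ onto their negative eigenspaces is smooth in $b$.

Fix $\delta$ small in terms of $n$, and then an integer $\tau_0$ large in terms of $n$ and $\delta$. Let $Z$ be the set of initial points for which, at all times $\tau\ge\tau_0$,
$$b(\tau)\in[1/n,n]^N,\qquad|\xi(\tau)-\xi^\star|\le\delta,\qquad\int_\tau^\infty|q|^2\le n\tau^{-1/2}.$$
Countably many such sets cover the basin of $\xi^\star$, so it suffices to show that $Z$ is null.

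Take two distinct trajectories $X,\tilde X$ from $Z$. Define
$$\tau_{j+1}=\tau_j+\sqrt{\tau_j},\qquad \Delta_j=\Theta^{-1/2}(\tilde X-X)(\tau_j),$$
and let $S_j,\Pi_j$ be evaluated along $X$ at time $\tau_j$. Both trajectories are within $C\delta\tau^{1/4}$ of the subspace $\mathcal K=\prod_i\mathbb R\xi_i^\star$, and $\Theta^{-1/2}\mathcal K\subset\ker S_j$. Hence
$$|\Pi_j\Delta_j|\le C\delta\tau_j^{1/4}\quad\text{for all }j. \tag{10}$$

Suppose that $\Delta_j$ lies in the cone $|\Pi_j\Delta|\ge|(I-\Pi_j)\Delta|$. Then $|\Delta_j|\le C\delta\tau_j^{1/4}$. Both trajectories move by $O(1)$ during $[\tau_j,\tau_{j+1}]$. On the segments joining them, we therefore have
$$\Theta^{1/2}\,\nabla^2E\,\Theta^{1/2}=\tau_j^{-1/2}\big(S_j+O(\delta)\big).$$
It follows that $\Delta_{j+1}=(e^{-S_j}+O(\delta))\Delta_j$. Also $\Pi_{j+1}=\Pi_j+O(\delta)$, so
$$|\Pi_{j+1}\Delta_{j+1}|\ge(e^g-C\delta)|\Pi_j\Delta_j|,\qquad |(I-\Pi_{j+1})\Delta_{j+1}|\le(1+C\delta)|\Pi_j\Delta_j|.$$
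For small $\delta$, the cone is preserved and $|\Pi_j\Delta_j|$ grows geometrically. This contradicts (10), since $\tau_j=O(j^2)$.

Thus, at each of its points, the time-$\tau_0$ image of $Z$ avoids an open cone with that vertex. It has no Lebesgue density points, and so is null. The flow map is a diffeomorphism, so $Z$ is null. ∎

**Lemma 4 (Estimates along the flow).** *Fix a loss, $\lambda,T,B,\kappa$, a kernel $\Theta\succ0$, and a compact set $\mathcal C\subset\mathcal G$. There are $C,\delta_0>0$, independent of the network and its number of parameters, with the following property. Suppose that*
$$\varepsilon\le\delta_0,\qquad H(\theta(0))/\sqrt\varepsilon\in\mathcal C,\qquad\|JJ^\top(\theta(0))-\Theta\|\le\delta_0,$$
*and that the flow (2) stays in a $(B,\kappa)$-regular set on $[0,T']$, where $T'\le T$. Then, for $t\le T'$,*
$$E_\varepsilon(H)+\int_t^{T'}|p|^2\le C(t+\varepsilon^2)^{-1/2},\qquad |H|+\int_0^t|p|\le C(t+\varepsilon^2)^{1/4}.$$

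*Proof.* In the variables $\tau=t/\varepsilon^2$ and $X=H/\sqrt\varepsilon$,
$$\theta'=-\sqrt\varepsilon J^\top q-\lambda\varepsilon^2\theta,\qquad X'=-JJ^\top q-\lambda\varepsilon^{3/2}J\theta .$$
Since $|H|\le B$, (4) gives $|q|\ge c\varepsilon^{3/2}$, and hence $|X'|\le C|q|$. Young's inequality gives $E'\le-\frac\kappa2|q|^2+C_1\varepsilon^3$. Define
$$e=E+C_1\varepsilon^3(T\varepsilon^{-2}-\tau).$$
Then $e'\le-\frac\kappa2|q|^2$ and $E\le e\le E+C|q|^{2/3}$.

For any $\tau_0$, let $R=1+|X(\tau_0)|+\int_{\tau_0}^\tau|q|$. If $e(\tau_0)\le e_0$, then (4) and (6), applied with normalization constant $1$, give
$$e\le C\big((R|q|)^2+|q|^{2/3}\big)\qquad\text{for }\tau\ge\tau_0.$$
These are the hypotheses of Lemma 2 with $\mu=1/2$. The constants, and hence the threshold $e_*$, do not depend on $\tau_0$. We may assume $e_*\le e_0$.

By compactness and monotonicity, there is $\tau_0$ at which every fixed-kernel trajectory from $\mathcal C$ has $E<e_*/2$. On $[0,\tau_0]$, the parameter $\theta$ moves by $O(\sqrt\varepsilon)$, so $X'=-\Theta q+O(\delta_0+\sqrt\varepsilon)$. For small $\delta_0$, Grönwall's inequality gives $e(\tau_0)\le e_*$.

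Before time $\tau_0$, the quantities $E$, $q$ and $X$ are bounded. After it, Lemma 2 applies. Returning to $t$, with $p=\varepsilon^{-3/2}q$, gives the claim. ∎

**Lemma 5 (Comparison of two losses).** *Consider two flows (2) for the same backbone and the same $\lambda$, with possibly different losses, and with constants $\varepsilon$ and $\tilde\varepsilon\in[\varepsilon/2,\varepsilon]$. Suppose that both satisfy the hypotheses of Lemma 4 in a common regular set on $[0,T']$, and that $|\theta(0)-\tilde\theta(0)|=O(\sqrt\varepsilon)$. Then*
$$\sup_{t\le T'}|\theta(t)-\tilde\theta(t)|^2\le C\varepsilon\log(1/\varepsilon),$$
*where $C$ is independent of the number of parameters.*

*Proof.* By Lemma 4, there is $t_0=C\varepsilon^2$ after which Lemma 1 applies to every sample in both flows. Until then, each flow moves by $O(\sqrt\varepsilon)$.

For $t\ge t_0$, we have $0<a_i,\tilde a_i\le Ct^{1/4}$. So (6) gives
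$$\langle p-\tilde p,H-\tilde H\rangle\ge\sum_i(\tilde a_i^{-3}-a_i^{-3})(a_i-\tilde a_i)-C\varepsilon\sqrt t\,(|p|^2+|\tilde p|^2).$$
The sum is nonnegative. This is where we use that both losses have the same leading term $1/(2a^2)$.

Let $Y=|\theta-\tilde\theta|^2$. By regularity,
$$\dot Y\le-2\langle p-\tilde p,H-\tilde H\rangle+2B(|p|+|\tilde p|)Y\le C\varepsilon\sqrt t\,(|p|^2+|\tilde p|^2)+2B(|p|+|\tilde p|)Y .$$
Lemma 4 bounds $\int(|p|+|\tilde p|)$ by a constant. It also bounds the integral of $\sqrt t\,(|p|^2+|\tilde p|^2)$ by a constant on each dyadic interval, and $O(\log(1/\varepsilon))$ such intervals cover $[t_0,T']$. Grönwall's inequality completes the proof. ∎

## D Proof of Theorem 3

**Rescaling.** Put $\theta=m^{-1/2}(\omega_j,v_j)_j$ and $\varepsilon=\varepsilon_0/m$, and take $h/\sqrt m$ as the backbone. In the time variable $t$, the training flow is exactly (2), with
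$$H_i=\frac1m\sum_jv_j\sigma(\langle\omega_j,\hat x_i\rangle).$$
On the convex set $\Omega_B=\{|\theta|\le B,\ \max_j|v_j|\le B\}$, the map $H$ and its first two derivatives are bounded independently of $m$. So the part of $\Omega_B$ on which $JJ^\top\succeq\kappa I$ is regular, uniformly in $m$.

**The kernel stays positive.** Call neuron $j$ *saturated* if $|\langle\omega_j(0),\hat x_i\rangle|>e^{\lambda T}$ for all $i$. Such a neuron satisfies $\omega_j(t)=e^{-\lambda t}\omega_j(0)$ on $[0,T]$, and keeps its pattern of activations in $\{0,1\}^N$.

Order the inputs along a direction that separates them. Each of the $N$ linearly independent patterns $(0,\dots,0,1,\dots,1)$ is produced by a nonempty open set of saturated weights. With probability tending to one, each pattern is therefore carried by a fixed positive fraction of the neurons. Their output weights give $JJ^\top\succeq\kappa I$ throughout $[0,T]$, for both flows, with $\kappa>0$ independent of $m$.

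**Initialization.** By the law of large numbers, $|\theta(0)|$ converges to a constant and $JJ^\top(\theta(0))$ converges to some $\Theta\succ0$, in probability. By the central limit theorem, $H(\theta(0))/\sqrt\varepsilon$ converges in law to a Gaussian. The same patterns show that this Gaussian is nondegenerate.

By Lemma 3, we can choose a compact $\mathcal C$, contained in the sets $\mathcal G$ of both losses, whose interior has Gaussian probability above $1-\delta/2$. For large $m$, the kernel bound and the initial hypotheses of Lemma 4 then hold with probability at least $1-\delta$. We work on this event.

**Boundedness.** We have
$$\dot v_j=-\sum_ip_i\,\sigma(\langle\omega_j,\hat x_i\rangle)-\lambda v_j,\qquad\text{so}\qquad |v_j(t)|\le\sqrt d+C\int_0^t|p|.$$
Apply Lemma 4 in $\Omega_{B_0}$, where $B_0$ exceeds the initial bounds by one. It shows that the flow stays there up to a time $t_1>0$ independent of $m$, and that $\mathcal J_\varepsilon(\theta(t_1))\le C$.

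Consequently, $\int_{t_1}^T|\dot\theta|^2\le C$, which bounds $|\theta|$ on $[0,T]$. The inequality $\sqrt\kappa\,|p|\le|\dot\theta|+\lambda|\theta|$ then bounds $\int_0^T|p|$, and hence every $|v_j|$. Both flows thus stay in one regular set up to time $T$.

**Agreement.** Lemma 5 gives $|\theta-\tilde\theta|\le C\sqrt{\log m/m}$. On $\Omega_B$, the map $\theta\mapsto h(x)/\sqrt m$ is $C(1+|x|)$-Lipschitz. This proves the first claim.

By (A1), $E_\varepsilon\ge c/(|H_i|^2+\varepsilon)$. Lemma 4 therefore gives $|H_i|^2+\varepsilon\ge c\sqrt t$, which is the second claim.

**Feature learning.** Let $1/m\le t\le1/C$, and put $P=\int_0^tp$. Lemma 4 and the Lipschitz bound on $J$ give
$$\theta(t)-\theta(0)=-J(\theta(0))^\top P+O(\sqrt t).$$
Since $|H(\theta(0))|=O(m^{-1/2})$, the second claim gives $|\theta(t)-\theta(0)|\ge ct^{1/4}$. So $|P|\ge ct^{1/4}$ when $C$ is large.

The hidden-layer part of the initial kernel converges in probability to the matrix with blocks
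$$\mathbb E\big[\sigma'(\langle\omega,\hat x_i\rangle)\,\sigma'(\langle\omega,\hat x_l\rangle)\big]\,\langle\hat x_i,\hat x_l\rangle\, I_d .$$
This matrix is positive definite, because for each $i$ there is a nonempty open set of $\omega$ on which $\sigma'$ is nonzero at sample $i$ only. We include the resulting lower bound, whose probability tends to one, in our event. The hidden-layer part of $\theta(t)-\theta(0)$ then has norm at least $ct^{1/4}-O(\sqrt t)$. Enlarging $C$ gives the last claim. ∎
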